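# Posterior fragmentation and adaptation in fixed-$\pi$ dependent mixtures

Claude

*Autonomous unpublished manuscript*

**Abstract:** Mixtures of Gaussian process regressions with predictor-independent weights are used both for conditional density estimation and for clustering. We ask whether the posterior has any use for components that the data-generating model does not need. When the atoms have Matérn regularity $s$ and the true curves are smoother, it does: it splits the sample into polynomially many clusters, none of which holds a fixed fraction of the data. For the dependent Dirichlet process with $p$ predictors and a truth of smoothness at least $s+p/2$, the number of clusters is $n^{p/(2s+2p)+o(1)}$, even if the responses are standard normal and independent of the predictors. Splitting averages out the roughness of the atoms. With no hyperprior on the covariance kernel, and a scale prior that is thin near zero, the posterior attains the minimax exponent for every smoothness in $(s,s+p/2]$ and saturates beyond. For stick-breaking priors that penalize $m$ components by about $\exp(-m^\gamma)$, the saturation point is exactly $s+p/(2\gamma)$. Fragmentation also yields consistency in the sup-$L_1$ topology.

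**AMS 2000 subject classifications:** Primary 62G07, 62G20; secondary 60G15, 62H30.

**Keywords and phrases:** Bayesian nonparametrics, Clustering, Density regression, Dependent Dirichlet process, Matérn process, Posterior contraction.

## 1. Introduction

A standard Bayesian model for the conditional density of $y$ given $\mathbf x\in[0,1]^p$ is

$$f(y\mid \mathbf x)=\sum_{h=1}^\infty \pi_h\,\phi_{\sigma_h}\{y-\mu_h(\mathbf x)\},\tag{1.1}$$

where $\phi_\sigma$ is the $\mathrm N(0,\sigma^2)$ density, the $\mu_h$ are independent Gaussian processes, and the weights do not depend on $\mathbf x$. Dirichlet process weights give the fixed-$\pi$ dependent Dirichlet process of MacEachern (1999), which underlies the spatial model of Gelfand, Kottas and MacEachern (2005). Refer to Wade and Inácio (2025) for a survey.

Support and consistency for such priors were studied by Barrientos, Jara and Quintana (2012), Pati, Dunson and Tokdar (2013) and Iturriaga, Sing Long and Jara (2024). Norets and Pati (2017) obtained adaptive rates for a model in which the weights carry the dependence on $\mathbf x$. Pati, Dunson and Tokdar impose rapid decay on the weights in (1.1) through their condition F2 (we follow the numbering of their preprint). They conclude that flexible atoms should be paired with a prior favoring few components, and they count the induced clustering among the attractions of mixtures. This suggests a question. If the data come from a single regression, does the posterior have any use for further components, and is anything lost by discouraging them?

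For finite-dimensional atoms, surplus components matter little. Rousseau and Mengersen (2011) showed that an overfitted mixture empties them when the Dirichlet parameters are small. A Dirichlet process mixture overestimates their number (Miller and Harrison, 2013), but Ascolani (2026) proved that, for a $K$-component location mixture, the first $K$ atoms receive all but a fraction $n^{-1/2+o(1)}$ of the observations. More serious failures are known under misspecification (Cai, Campbell and Broderick, 2021) and when the dimension of the data diverges (Chandra, Canale and Dunson, 2023).

In this article, we show that (1.1) behaves in the opposite way, in fixed dimension and at truths in the Kullback-Leibler support. Take $p=1$, Ornstein-Uhlenbeck atoms, Dirichlet process weights and standard normal responses. The posterior then has $n^{1/3+o(1)}$ clusters, and the largest contains a vanishing fraction of the sample. Under a condition on the prior for $\sigma_h$, its contraction rate is $n^{-1/3+o(1)}$, whereas the rate associated with a single such process is $n^{-1/4}$ (Castillo, 2008; van der Vaart and van Zanten, 2011). For the family of weights satisfying F2 that we consider, the rate is polynomially slower than for the Dirichlet process.

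The heuristic explanation is as follows. If $R$ atoms of regularity $s$ share the weight equally, their average is a Gaussian process with amplitude $R^{-1/2}$. Fitting this average to a smooth curve costs $(n/R)^{p/(2s+p)}$ in log marginal likelihood, and the weights cost about $R$. The two costs balance at $R=n^{p/(2s+2p)}$. Thus $(\sum_h\pi_h^2)^{1/2}$ acts as an amplitude hyperparameter. The closest earlier results concern an explicit amplitude parameter in a single Gaussian prior, which adapts up to smoothness $s+1/2$ when $p=1$ (Szabó, van der Vaart and van Zanten, 2013; Rousseau and Szabó, 2017).

Our contributions are 1) the fragmentation theorem, 2) the exact saturation point of the contraction rate as a function of the decay of the weights, and 3) sup-$L_1$ consistency with Dirichlet process weights. The main difficulty is that the likelihood depends on the whole mixture and not only on its mean. Neighborhoods and sieves built one atom at a time are too crude, and we control the atoms collectively.

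## 2. Notations

Let $\mathcal X=[0,1]^p$, let $Z,Z'$ denote independent standard normal variables, and write $\|\pi\|=(\sum_h\pi_h^2)^{1/2}$. The Hölder space of order $a$ on $\mathcal X$ is $C^a$. Its unit ball has a $\delta^a$-net in $\|\cdot\|_\infty$ of log-cardinality $O(\delta^{-p})$. By the chain rule,

$$\|\Psi\circ g\|_{C^a}\lesssim \|\Psi\|_{C^{\lceil a\rceil}}(1+\|g\|_{C^a})^{\lceil a\rceil},\tag{2.1}$$

where the norm of $\Psi$ is taken over a ball containing the range of $g$.

The symbol $\lesssim$ denotes inequality up to a constant free of $n$, and all bounds are asserted for large $n$. In the proofs, $L=n^\kappa$ with $\kappa>0$ small and fixed. Multiplicative constants may depend on $\kappa$. The exponent in an expression $L^C$ may change from line to line, but it **does not depend on $\kappa$**.

## 3. Gaussian process priors

Fix $s>0$. Let $W$ be a centered stationary Gaussian process, restricted to $\mathcal X$, whose spectral density $\psi$ is bounded above and below by positive multiples of $(1+|\omega|^2)^{-s-p/2}$. Matérn processes are examples, and $s=1/2$ includes the exponential covariance. Let $\mathbb H$ be the reproducing kernel Hilbert space of $W$. We collect five facts. The general Gaussian inequalities used below can be found in Ledoux and Talagrand (1991).

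**G1.** $\mathbb H$ consists of the restrictions of the Sobolev space $H^{s+p/2}(\mathbb R^p)$, with equivalent norm. For $t<s$, $\|W\|_{C^t}$ is finite and has Gaussian tails. For $r\le1$, $-\log P(\|W\|_\infty\le r)\lesssim r^{-p/s}$. See van der Vaart and van Zanten (2011) for the Matérn case. The general case follows by Anderson's inequality.

**G2.** If $a<s+p/2$ is not an integer, $g\in C^a$ and $0<\delta<1$, there is $S\in\mathbb H$ with

$$\|S-g\|_\infty\lesssim\delta^a\|g\|_{C^a},\qquad \|S\|_{\mathbb H}\lesssim\delta^{a-s-p/2}\|g\|_{C^a}.$$

To see this, extend $g$ with compact support and keep its Littlewood-Paley blocks with $2^j\le1/\delta$. Block $j$ has supremum and $L_2$ norms $O(2^{-ja}\|g\|_{C^a})$.

**G3.** For independent copies $W_i$ of $W$ and fixed $S_i\in\mathbb H$, the Cameron-Martin formula and the Cauchy-Schwarz inequality give

$$P\{(W_i)\in\mathcal A\}\ge P\{(W_i+S_i)\in\mathcal A\}^2\exp\Big(-\sum_i\|S_i\|_{\mathbb H}^2\Big).$$

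**G4.** For $\Lambda\ge1$, write $W=W^-+W^+$ with independent stationary terms having spectral densities $\psi1_{\{|\omega|\le\Lambda\}}$ and $\psi1_{\{|\omega|>\Lambda\}}$. Then $\operatorname{Var}W^+(\mathbf x)\lesssim\Lambda^{-2s}$, and the covariance operator of $W^+$ on $L_2(\mathcal X)$ has norm $O(\Lambda^{-2s-p})$. By Jensen's inequality, the moments of $\|W^+\|_{C^t}$ are at most those of $\|W\|_{C^t}$. Interpolating between $L_2$ and $C^t$ gives $E\|W^+\|_\infty\lesssim\Lambda^{-\theta}$ for some $\theta=\theta(s,p)>0$. For every $s'>s$ and $r\le 1$,

$$-\log P(\|W^-\|_\infty\le r)\lesssim\Lambda^pr^{-p/s'}.\tag{3.1}$$

Indeed, the spectral density of $W^-$ is at most a multiple of $\Lambda^{2(s'-s)}(1+|\omega|^2)^{-s'-p/2}$, so Anderson's inequality and G1 apply.

**G5.** Let $\beta_0$ be a smooth function supported in $(0,1)^p$ and equal to one on $[1/4,3/4]^p$. There is $c_0>0$ such that, for every integer $N\ge1$,

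$$W\overset{d}{=}W'+c_0N^{-s}\sum_{j\in\{0,\dots,N-1\}^p}Z_j\,\beta_0(N\,\cdot-j),$$

where the $Z_j$ are i.i.d. standard normal and independent of the Gaussian process $W'$. Indeed, $\|\sum_ja_j\beta_0(N\cdot-j)\|_{H^r}\lesssim N^{r-p/2}\|a\|$ for integer $r$ because the supports are disjoint, and hence for all $r\ge0$ by interpolation. Taking $r=s+p/2$ shows that, for small $c_0$, the covariance of the sum is dominated by that of $W$.

## 4. Conditional density estimation

We observe i.i.d. pairs $(\mathbf x_i,y_i)$, $i\le n$, with density $q(\mathbf x)f_0(y\mid\mathbf x)$, where $q$ is bounded away from zero and infinity on $\mathcal X$. Expectation under this law is denoted by $E_0$.

### 4.1. The true conditional density

Let $\mathcal F_\beta$ be the class of conditional densities of

$$y=T(\mathbf x,U)+\sigma_0Z,\qquad\sigma_0>0,$$

where $\mathbf x,U,Z$ are independent and, for some $B<\infty$, the following hold.

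- A1. $U$ is a finite-dimensional random vector with all moments finite.
- A2. $\|T(\cdot,u)\|_{C^\beta}\le B(1+|u|)^B$.
- A3. $\|T(\cdot,u)-T(\cdot,u')\|_\infty\le B(1+|u|+|u'|)^B|u-u'|$.

**Remark 4.1.** The class contains Gaussian regressions with $C^\beta$ mean and positive $C^\beta$ variance function, finite mixtures of these with constant weights, and random coefficient models with $C^\beta$ basis functions. Every $f_0\in\mathcal F_\beta$ is bounded, and $y$ has all moments.

### 4.2. The prior

The prior $\Pi$ is given by (1.1) with the following independent ingredients.

- P1. The $\mu_h$ are independent copies of $W$.
- P2. The $\sigma_h$ are i.i.d. from a law $G_\sigma$ whose density is bounded away from zero near $\sigma_0$.
- P3. $\pi_h=V_h\prod_{l<h}(1-V_l)$ with independent $V_h\sim\mathrm{Beta}(h^{\gamma-1},\alpha)$, where $\alpha>0$ and $\gamma\ge1$.

The choice $\gamma=1$ is the dependent Dirichlet process. By Lemma B.1, each $\gamma>1$ satisfies condition F2 of Pati, Dunson and Tokdar. An inverse gamma prior for $\sigma_h^2$ satisfies P2. One of our conclusions needs a thinner tail at zero.

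- P4. For every $k$, $G_\sigma\{(0,t)\}\le\exp(-t^{-k})$ for all sufficiently small $t$.

Let $z_i$ be the label of the component in (1.1) that generates $y_i$. Put $n_h=\#\{i:z_i=h\}$ and $K_n=\#\{h:n_h>0\}$. The posterior is always the joint posterior of the parameters and the labels.

From now on we assume **P1-P3 and $f_0\in\mathcal F_\beta$ with $\beta>s$**. P4 is assumed only where stated.

## 5. Notions of distance and posterior order

Define

$$d(f,g)=\int\|f(\cdot\mid\mathbf x)-g(\cdot\mid\mathbf x)\|_1q(\mathbf x)\,d\mathbf x,\qquad d_{SS}(f,g)=\sup_{\mathbf x}\|f(\cdot\mid\mathbf x)-g(\cdot\mid\mathbf x)\|_1 .$$

Let $f^\tau$ be the convolution of $f$ in $y$ with $\phi_\tau$, with $f^0=f$, and put $d_\tau(f,g)=d(f^\tau,g^\tau)$.

**Definition 5.1.** A sequence of events is *negligible* if its posterior probability tends to zero in probability under $f_0$. For a function $\Xi_n$ of the parameters and labels, write $\Xi_n\lessapprox a_n$ if $\{\Xi_n>n^\xi a_n\}$ is negligible for every $\xi>0$. Write $\Xi_n\gtrapprox a_n$ if $\{\Xi_n<n^{-\xi}a_n\}$ is negligible for every $\xi>0$, and $\Xi_n\approx a_n$ if both hold.

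The results are expressed through

$$\beta^*=s+\frac p{2\gamma},\qquad b=\min(\beta,\beta^*),\qquad \delta_n=n^{-1/(2b+p)},$$

$$\epsilon_n=\delta_n^b,\qquad\rho_n=\delta_n^{b-s},\qquad D_n=n\epsilon_n^2=\delta_n^{-p}.$$

Observe that

$$\rho_n^{-2\gamma}\le D_n,\quad\text{with equality if }\beta\ge\beta^*.\tag{5.1}$$

## 6. Posterior behavior of Gaussian mixtures of fixed-$\pi$ dependent processes

### 6.1. Kullback-Leibler property

Let $KL(f_0,f)=E_0\log\{f_0(y\mid\mathbf x)/f(y\mid\mathbf x)\}$. Requiring even one atom to stay within $\epsilon_n$ of a given curve costs about $\epsilon_n^{-p/s}$ in log probability, which is polynomially larger than $D_n$. We instead use about $\rho_n^{-2}$ atoms, leave their high frequencies free, and cancel the fluctuations of their empirical moments by small common shifts.

**Theorem 6.1.** *For every $\xi>0$ and all large $n$,*

$$\Pi\{KL(f_0,f)\le n^\xi\epsilon_n^2\}\ge\exp(-n^\xi D_n).$$

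The proof is given in Appendix A. Let $\mathbb E$ denote expectation under the joint Bayesian law of parameters, labels and data.

**Corollary 6.2.** *Let $B_n$ be events in the parameters and labels. Suppose that there are $\xi>0$ and tests $\Phi_n$, possibly zero, with $E_0\Phi_n\to0$ and $\mathbb E\{1_{B_n}(1-\Phi_n)\}\le\exp(-n^\xi D_n)$. Then $B_n$ is negligible.*

*Proof.* Let $\ell_n(f)=\prod_i(f/f_0)(y_i\mid\mathbf x_i)$ and $I_n=\int\ell_n\,d\Pi$. Since $E_0(\log\ell_n)_+\le E_0\ell_n=1$, we have $E_0(-\log\ell_n)_+\le nKL(f_0,f)+1$. Restrict the integral to the set in Theorem 6.1, with $\xi/3$ in place of $\xi$. The inequalities of Jensen and Markov then give $I_n\ge\exp(-n^{\xi/2}D_n)$ with probability tending to one. Finally,

$$E_0\{\Pi(B_n\mid\text{data})I_n(1-\Phi_n)\}=\mathbb E\{1_{B_n}(1-\Phi_n)\}.\qquad\square$$

As a first application, let

$$\mathcal E_L=\Big\{f:\iint_{|y|>L/2}f(y\mid\mathbf x)q(\mathbf x)\,dy\,d\mathbf x\le\epsilon_n\Big\}.$$

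The test $1\{\max_i|y_i|>L/2\}$ has vanishing size, because $y$ has all moments. Its type II error outside $\mathcal E_L$ is at most $e^{-n\epsilon_n}$. Hence $\mathcal E_L^c$ is negligible.

### 6.2. Fragmentation of the posterior

For $\rho\ge\rho_n$, put $\delta(\rho)=(n\rho^2)^{-1/(2s+p)}$ and

$$\epsilon(\rho)=\rho\,\delta(\rho)^s=\epsilon_n(\rho/\rho_n)^{p/(2s+p)},$$

$$D(\rho)=n\epsilon(\rho)^2=\delta(\rho)^{-p}=D_n(\rho/\rho_n)^{2p/(2s+p)}.$$

Here $\epsilon(\rho)$ is the rate for a single process of amplitude $\rho$. The next two lemmas show that the mixture behaves like such a process with $\rho=\|\pi\|$. They are proved in Appendices C and D. Comparing a testing bound with a small ball bound at each value of a hyperparameter is the strategy of Rousseau and Szabó (2017).

**Lemma 6.3.** *Let $\tau=1/L$, or let $\tau=0$ and assume P4. Then the event*

$$d_\tau(f,f_0)>2L^{2p+4}\,\epsilon(\|\pi\|\vee\rho_n)$$

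*is negligible.*

**Lemma 6.4.** *There is $c>0$ such that, for $\tau\in[0,1]$, $\rho\ge4\epsilon_n$ and $0<r\le\rho/L^2$,*

$$\Pi\{f\in\mathcal E_L,\ \|\pi\|\ge\rho,\ d_\tau(f,f_0)\le r\}\le\exp\Big\{-c\Big(\frac{\rho}{Lr}\Big)^{p/s}\Big\}.$$

**Theorem 6.5.** *Assume P1-P3 and $f_0\in\mathcal F_\beta$ with $\beta>s$.*

1. *We have*
$$\sum_h\pi_h^2\lessapprox\rho_n^2,\qquad\sum_h(n_h/n)^2\lessapprox\rho_n^2,\qquad K_n\gtrapprox\rho_n^{-2}=n^{2(b-s)/(2b+p)}.$$
2. *If $\beta\ge\beta^*$, then $\sum_h\pi_h^2\approx\rho_n^2$.*
3. *If $\gamma=1$ and $\beta\ge s+p/2$, then $K_n\approx n^{p/(2s+2p)}$.*

*Proof.* Fix $\xi>0$ and take $\tau=1/L$. Cover $\{\|\pi\|>n^\xi\rho_n\}$ by the $O(\log n)$ shells $\rho\le\|\pi\|\le2\rho$, where $\rho=2^jn^\xi\rho_n\le1$. By Lemma 6.3, outside one negligible event, on each shell we have $f\in\mathcal E_L$ and $d_\tau(f,f_0)\le r:=4L^{2p+4}\epsilon(\rho)$.

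For small $\kappa$, $r/\rho\le4L^{2p+4}\delta_n^s\le L^{-2}$. Lemma 6.4 therefore bounds the prior probability of this part of the shell by $e^{-H}$, where

$$H\gtrsim L^{-(2p+5)p/s}D(\rho)\ge L^{-(2p+5)p/s}\,n^{2p\xi/(2s+p)}D_n.$$

If $\kappa$ is small in terms of $\xi$, Corollary 6.2 applies to the union over the shells. Thus $\|\pi\|\lessapprox\rho_n$.

Under the Bayesian model the labels are i.i.d. given $\pi$. The variable $\|(n_h/n)_h-\pi\|$ has conditional mean at most $n^{-1/2}$, and changes by at most $\sqrt2/n$ when one label changes. By McDiarmid's inequality, it exceeds $n^{-1/2}+\rho_n$ with probability at most $\exp(-n\rho_n^2)=\exp(-\delta_n^{-2s}D_n)$. This event is negligible, so $\sum_h(n_h/n)^2\lessapprox\rho_n^2$. Since $K_n\sum_h(n_h/n)^2\ge1$, part 1 follows.

For part 2, suppose $\|\pi\|<n^{-\xi}\rho_n$ and put $m=\lfloor n^{2\xi}\rho_n^{-2}/4\rfloor$. Then $\sum_{h\le m}\pi_h\le\sqrt m\,\|\pi\|\le1/2$. By Lemma B.1 this has prior probability at most $\exp(-m^\gamma)$, and $m^\gamma\gtrsim n^{2\xi}D_n$ by (5.1).

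For part 3, put $m=\lceil n^\xi D_n\rceil$. If $K_n>2m$, at least $m$ labels exceed $m$. Splitting according to whether $\sum_{h>m}\pi_h>n^{-2}$, this has prior probability at most $e^{-m}+\binom nm n^{-2m}\le2e^{-m}$. Hence $K_n\lessapprox D_n=\rho_n^{-2}=n^{p/(2s+2p)}$. $\square$

**Remark 6.6.** The sum $\sum_h(n_h/n)^2$ is the proportion of pairs of observations that share a cluster. It tends to zero at a polynomial rate even when all the data come from one Gaussian regression.

**Remark 6.7.** Excess smoothness of the truth is what drives the result. If $\gamma=1$ and the truth is drawn from the prior, its curves lie in $C^t$ for every $t<s$. The posterior law of $K_n$, averaged over truth and data, is then the prior law, under which $K_n\sim\alpha\log n$.

### 6.3. Rate of contraction in the integrated $L_1$ distance

**Theorem 6.8.** *Assume P1-P3 and $f_0\in\mathcal F_\beta$ with $\beta>s$, and recall that $b=\min\{\beta,s+p/(2\gamma)\}$.*

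1. *Under P4, $d(f,f_0)\lessapprox n^{-b/(2b+p)}$.*
2. *If $\beta\ge s+p/(2\gamma)$, then $d(f,f_0)\gtrapprox n^{-b/(2b+p)}$, with or without P4.*

*Proof.* By Theorem 6.5 we may assume $\|\pi\|\le L\rho_n$. Lemma 6.3 with $\tau=0$ then gives $d(f,f_0)\le2L^{2p+5}\epsilon_n$. Since $\kappa$ is arbitrarily small, part 1 follows.

For part 2 we deduce a lower bound from small prior mass, as in Castillo (2008). By Theorem 6.5 we may assume $\|\pi\|\ge\rho_n/L$ and $f\in\mathcal E_L$. For small $\kappa$, Lemma 6.4 applies with $\tau=0$, $\rho=\rho_n/L$ and $r=n^{-\xi}\epsilon_n$. It gives the bound $\exp\{-c(n^\xi/L^2)^{p/s}D_n\}$. Take $\kappa<\xi/3$ and use Corollary 6.2. $\square$

**Remark 6.9.** Since $\mathcal F_\beta$ contains the Gaussian regressions with $C^\beta$ mean, the exponent $\beta/(2\beta+p)$ cannot be improved in the minimax sense (Stone, 1982). One prior attains it for all $\beta\in(s,\beta^*]$. At every fixed truth with $\beta\ge s+p/2$, the exact exponent is strictly decreasing in $\gamma$. For Ornstein-Uhlenbeck atoms and $p=1$ it equals $(\gamma+1)/(4\gamma+2)$, which falls from $1/3$ to $1/4$.

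**Remark 6.10.** Without P4, the same proof gives $d_\tau(f,f_0)\lessapprox\epsilon_n$ for each fixed $\tau>0$, because $d_\tau$ is nonincreasing in $\tau$.

## 7. Consistency with the sup-$L_1$ neighborhood

Once the weights are small, no small group of atoms can produce a narrow spike in $\mathbf x\mapsto f(\cdot\mid\mathbf x)$. The following theorem allows an inverse gamma prior for $\sigma_h^2$.

**Theorem 7.1.** *Assume P1-P3 with $\gamma=1$, let $f_0\in\mathcal F_\beta$ with $\beta\ge s+p/2$, and suppose that $\int e^{c/\sigma^2}dG_\sigma<\infty$ for some $c>0$. Then $d_{SS}(f,f_0)\lessapprox n^{-\eta}$ for some $\eta>0$.*

*Proof.* Let $a=\min(s,1)/2$, $X_h=\|\mu_h\|_{C^a}+1/\sigma_h$ and $H=\sum_h\pi_hX_h$. The $X_h$ are i.i.d., sub-Gaussian and independent of $\pi$. By Theorem 6.5 and (5.1), we may assume $\|\pi\|^2\le n^\xi/D_n$. Given such $\pi$, the prior probability of $H>EX_1+n^\xi$ is at most $\exp(-c'n^\xi D_n)$. Hence $H\lessapprox1$.

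We use the bound $\|\phi_\sigma(\cdot-u)-\phi_\sigma\|_1\le\min(2,|u|/\sigma)$ twice. First, it gives $d(f,f^\tau)\le\tau H$ and $d(f_0,f_0^\tau)\le\tau/\sigma_0$. With $\tau=1/L$ and $\kappa$ small and fixed, Lemma 6.3 yields

$$d(f,f_0)\lessapprox L^{-1}+L^{2p+4}\epsilon_n\lesssim n^{-\kappa}.$$

Second, it gives

$$\|f(\cdot\mid\mathbf x)-f(\cdot\mid\mathbf x')\|_1\le\sum_h\pi_h\min(2,X_h^2|\mathbf x-\mathbf x'|^a)\le2H|\mathbf x-\mathbf x'|^{a/2}.$$

By A1 and A2, the same holds for $f_0$ with a constant in place of $H$. If $\Delta=d_{SS}(f,f_0)$, the $L_1$ error is therefore at least $\Delta/2$ on a subset of $\mathcal X$ of volume $\gtrsim\{\Delta/(1+H)\}^{2p/a}$. It follows that $\Delta^{1+2p/a}\lesssim(1+H)^{2p/a}d(f,f_0)\lessapprox n^{-\kappa}$. $\square$

**Remark 7.2.** The preprint of Pati, Dunson and Tokdar states sup-$L_1$ consistency for squared exponential atoms under F2. We do not use that statement. Its testing argument needs a lower bound on the design probability of the set where two conditional densities differ, which is not supplied there. In our setting the bound on $H$ provides one.

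## 8. Discussion

With function-valued atoms, the number of components controls smoothness in the predictor as well as heterogeneity in the response. The posterior uses it for both purposes. Consequently its clusters need not correspond to subpopulations, and a prior that suppresses them can worsen the density estimate. For the exponential covariance in two dimensions, Dirichlet process weights and a smooth truth, there are $n^{2/5+o(1)}$ clusters. Under P4 the rate is $n^{-3/10+o(1)}$, against $n^{-1/6}$ for a single process.

Our results identify exponents and leave the factors $n^{o(1)}$ undetermined. We have not shown that P4 can be removed from part 1 of Theorem 6.8, although it is not needed for fragmentation, the lower bound or sup-$L_1$ consistency. The covariance kernel is fixed and of finite smoothness throughout. A hyperprior on a common amplitude of the atoms would give the posterior a cheaper way to smooth. We expect that this would prevent fragmentation for a single regression, but have not proved it.

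## Appendix A: Proof of Theorem 6.1

It suffices to show, for every small $\kappa$, that $\Pi\{KL(f_0,f)\le L^C\epsilon_n^2\}\ge\exp(-L^CD_n)$. We use moment matching as in Ghosal and van der Vaart (2001), and a pigeonhole argument in the spirit of Kuelbs and Li (1993). Fix an even integer $k\ge3/\kappa$ and positive non-integers $t\in(s-\kappa,s)$ and $a\in(b-\kappa,b)$. Then $\delta_n^{t-s}\le L$ and $\delta_n^{a-b}\le L$.

*Step 1: localization.* By A1, $P(|U|>L)\le n^{-2}$. By A3, the ball $\{|u|\le L\}$ can be partitioned into $J\le L^C$ cells, on each of which $T(\cdot,u)$ varies by at most $L^{-2}$ in supremum norm. Discard cells of probability zero. Let $p_j$ be the probability of cell $j$ given $|U|\le L$, and let $g_j=T(\cdot,u_j)$ for a point $u_j$ of that cell.

With $U$ conditioned on cell $j$, put $\Delta_j=L\{T(\cdot,U)-g_j\}$. Then $\|\Delta_j\|_\infty\le1/L$ and $\|\Delta_j\|_{C^\beta}\le L^C$. Let $\sigma_*^2=\sigma_0^2-L^{-2}$, and let $f_j(\cdot\mid\mathbf x)$ be the density of

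$$g_j(\mathbf x)+L^{-1}\{Z+\Delta_j(\mathbf x)\}+\sigma_*Z'.$$

Then $d_{SS}(f_0,\sum_jp_jf_j)\le2n^{-2}$.

Let $A_j(\mathbf x)\in\mathbb R^k$ be the vector of the first $k$ moments of $Z+\Delta_j(\mathbf x)$, and let $A^0$ be that of $Z$. We have $\|A_j-A^0\|_\infty\lesssim1/L$ and, by (2.1), $\|A_j\|_{C^\beta}\le L^C$.

*Step 2: empirical moments.* Take independent copies $W_{jir}$ of $W$ for $j\le J$, $i\le k$ and $r\le R$, with $R$ chosen below. Split them as in G4 at $\Lambda=L^{2/\theta}$, and put $\zeta_{jir}=LW^+_{jir}$. All moments of $L\|\zeta_{jir}\|_\infty$ are bounded. Define the $k\times k$ array $M_j$ by

$$M_{j,il}(\mathbf x)=\frac1R\sum_{r=1}^R\zeta_{jir}(\mathbf x)^l,\qquad 1\le i,l\le k.$$

Its expectation $\bar M$ does not depend on $\mathbf x$, by stationarity, and is $O(1/L)$.

Choose non-integers $t<t_1<t_2<s$, and $\nu\ge2$ so large that the fractional Sobolev space $\mathbb B=W^{t_1,\nu}(\mathcal X)$ satisfies $C^{t_2}\subset\mathbb B\subset C^t$. By G4 and (2.1), $E\|\zeta_{jir}^l\|_{\mathbb B}^2\le L^C$. The space $\mathbb B$ is isomorphic to a subspace of an $L_\nu$ space, so it has type 2. That is, $E\|\sum_rY_r\|_{\mathbb B}^2\lesssim\sum_rE\|Y_r\|_{\mathbb B}^2$ for independent centered $Y_r$. Hence $E\|M_j-\bar M\|_{C^t}^2\le L^C/R$.

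Take $R=\lceil L^{C_1}\rho_n^{-2}\rceil$, with $C_1$ large and independent of $\kappa$. By Markov's inequality, the event

$$\Omega_1=\Big\{\max_j\|M_j-\bar M\|_{C^t}\le\rho_n\Big\}$$

has probability at least $1/2$. By (5.1), the number $N=JkR$ of paths satisfies

$$N\le L^C\rho_n^{-2},\qquad N\le N^\gamma\le L^CD_n.\tag{A.1}$$

*Step 3: moment matching.* Let $v_i^0$ and $w_i>0$, $i\le k$, be the nodes and weights of Gaussian quadrature for $\mathrm N(0,1)$. With the convention $M_{i0}=1$, consider the equations

$$\sum_{i=1}^kw_i\sum_{l'=0}^l\binom l{l'}v_i^{\,l-l'}M_{il'}=A_l,\qquad l=1,\dots,k,$$

in the unknown $v\in\mathbb R^k$. At $(A,M)=(A^0,0)$ they are solved by $v^0$. The Jacobian there, $\{lw_i(v_i^0)^{l-1}\}_{l,i}$, is a rescaled Vandermonde matrix and is invertible. The implicit function theorem gives a smooth solution $v=\Psi(A,M)$, with bounded derivatives, on a ball about $(A^0,0)$ that depends only on $k$.

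On $\Omega_1$, both $(A_j(\mathbf x),M_j(\mathbf x))$ and $(A_j(\mathbf x),\bar M)$ lie in this ball for all $\mathbf x$. Define

$$\mu^*_{jir}=g_j+L^{-1}\Psi_i(A_j,M_j)+W^+_{jir}.$$

For each $j$ and $\mathbf x$, the law giving mass $w_i/R$ to $L\{\mu^*_{jir}(\mathbf x)-g_j(\mathbf x)\}$ has the same first $k$ moments as $Z+\Delta_j(\mathbf x)$. The Taylor expansion of $\phi_{\sigma_*}(\cdot-u)$ in $u$ to degree $k-1$ has a remainder of $L_1$ norm $O(u^k)$. Since $k$ is even and the common $k$th moment is bounded, the mixture

$$\sum_{j,i,r}\frac{p_jw_i}R\,\phi_{\sigma_*}\{y-\mu^*_{jir}(\mathbf x)\}\tag{A.2}$$

is within $O(n^{-2}+L^{-k})=O(n^{-2})$ of $f_0$ in $d_{SS}$.

*Step 4: making the shifts deterministic.* Write $\mu^*_{jir}=G_{ji}+e_{ji}+W^+_{jir}$, where

$$G_{ji}=g_j+L^{-1}\Psi_i(A_j,\bar M),$$

$$e_{ji}=L^{-1}\int_0^1\partial_M\Psi_i\{A_j,\bar M+u(M_j-\bar M)\}\,du\cdot(M_j-\bar M).$$

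The function $G_{ji}$ is deterministic. By (2.1), $\|G_{ji}\|_{C^\beta}\le L^C$, and $\|e_{ji}\|_{C^t}\le L^C\rho_n$ on $\Omega_1$.

The ball of radius $L^C\rho_n$ in $C^t$ has a supremum norm net of radius $L^C\rho_n\delta_n^t\le L^{C+1}\epsilon_n$ and log-cardinality $O(D_n)$. There are $Jk\le L^C$ pairs $(j,i)$. By the pigeonhole principle, there are deterministic $e^*_{ji}$ in this ball such that

$$\Omega_2=\Omega_1\cap\Big\{\max_{j,i}\|e_{ji}-e^*_{ji}\|_\infty\le L^C\epsilon_n\Big\}$$

has probability at least $\exp(-L^CD_n)$.

Apply G2 with $\delta=\delta_n$ to $G_{ji}\in C^a$ and to $e^*_{ji}\in C^t$. This gives deterministic $S_{ji}\in\mathbb H$ with

$$\|S_{ji}-G_{ji}-e^*_{ji}\|_\infty\le L^C\epsilon_n,\qquad\|S_{ji}\|_{\mathbb H}^2\le L^C\rho_n^2D_n.$$

By (A.1), $\sum_{j,i,r}\|S_{ji}\|^2_{\mathbb H}\le L^CD_n$.

The event $\Omega_3=\{\max_{j,i,r}\|W^-_{jir}\|_\infty\le\epsilon_n\}$ is independent of $\Omega_2$. By (3.1) with $s'>\max(s,p/\kappa)$, its probability is at least $\exp(-NL^C)\ge\exp(-L^CD_n)$. On $\Omega_2\cap\Omega_3$,

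$$\|W_{jir}+S_{ji}-\mu^*_{jir}\|_\infty\le L^C\epsilon_n\quad\text{for all }j,i,r.$$

Let $\mathcal A$ be the set of $N$-tuples of paths which, substituted for $\mu^*$ in (A.2), give a density within Hellinger distance $L^{C_2}\epsilon_n$ of $f_0(\cdot\mid\mathbf x)$ for every $\mathbf x$. The squared Hellinger distance is jointly convex, is bounded by the $L_1$ distance, and is $O(u^2)$ between $\phi_{\sigma_*}$ and $\phi_{\sigma_*}(\cdot-u)$. For $C_2$ large and independent of $\kappa$, we therefore have $(W_{jir}+S_{ji})\in\mathcal A$ on $\Omega_2\cap\Omega_3$. By G3,

$$\Pi\{(\mu_1,\dots,\mu_N)\in\mathcal A\}\ge\exp(-L^CD_n).$$

*Step 5: weights, scales and tails.* Let $m=N+2\lfloor L\rfloor+1$, which is at most $n$ for small $\kappa$. In addition to $(\mu_1,\dots,\mu_N)\in\mathcal A$, impose three independent requirements.

(i) The paths $\mu_{N+1},\dots,\mu_m$ are uniformly within 1 of the respective integers in $[-L,L]$.

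(ii) $|\sigma_h-\sigma_*|\le n^{-2}$ for $h\le m$.

(iii) $(\pi_h)_{h\le m}$ is within $\ell_1$ distance $n^{-4}$ of the probability vector that gives $n^{-3}$ to each atom in (i) and divides the rest in the proportions of (A.2).

By G3, P2, Lemma B.1 and (A.1), all these hold with probability at least $\exp(-L^CD_n)$. When they hold, $f(\cdot\mid\mathbf x)$ is within Hellinger distance $L^C\epsilon_n$ of $f_0(\cdot\mid\mathbf x)$ for every $\mathbf x$. Moreover, $f\gtrsim n^{-3}$ for $|y|\le L$, and $f\gtrsim n^{-3}e^{-Cy^2}$ everywhere.

Use the inequality $u-1-\log u\lesssim(\sqrt u-1)^2\{1+\log_+(1/u)\}$ with $u=f/f_0$, and note that $(\sqrt u-1)^2\le1$ for $u\le1$. Since $f_0$ is bounded and $y$ has all moments,

$$KL(f_0,f)\lesssim L^C\epsilon_n^2\log n+E_0\{(\log n+y^2)1_{\{|y|>L\}}\}\le L^C\epsilon_n^2.\qquad\square$$

## Appendix B: A lemma on the weights

**Lemma B.1.** *Assume P3.*

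1. *For $m\le n$ and every probability vector $(w_1,\dots,w_m)$, $\Pi(\sum_{h\le m}|\pi_h-w_h|\le n^{-4})\ge\exp(-Cm^\gamma\log n)$.*
2. *For fixed $c>0$, large $n$ and $m\ge n^c$, $\Pi(\sum_{h>m}\pi_h>n^{-2})\le\exp(-m^\gamma)$.*

*Proof.* Write $a_h=h^{\gamma-1}$ and $\eta=n^{-6}$. Choose $v_h\in[0,1]$ with $w_h=v_h\prod_{l<h}(1-v_l)$. If $|V_h-v_h|\le\eta$ for $h\le m$, then $\sum_{h\le m}|\pi_h-w_h|\le m^2\eta\le n^{-4}$. The interval $[v_h-\eta,v_h+\eta]$ meets $[\eta/4,1-\eta/4]$ in a set of length at least $\eta/2$, on which the density of $V_h$ is at least $\alpha(\eta/4)^{a_h+\alpha}$. Multiplying over $h$ gives part 1.

If $\prod_{h\le m}(1-V_h)>n^{-2}$, then $\sum_{h\le m}V_h<2\log n$. Hence at least $m/4$ indices in $(m/2,m]$ satisfy $V_h\le u:=8(\log n)/m$. Since $u\to0$, we have $\Pi(V_h\le u)\le Ca_h^\alpha u^{a_h}\le u^{a_h/2}$, uniformly in $h$. The probability in part 2 is thus at most $2^mu^{(m/8)(m/2)^{\gamma-1}}\le\exp(-m^\gamma)$. $\square$

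## Appendix C: Proof of Lemma 6.3

Fix $\rho\in[\rho_n,1]$, and abbreviate $\delta=\delta(\rho)$, $\epsilon=\epsilon(\rho)\ge\epsilon_n$ and $D=D(\rho)$. Note that $D_n\le D\le n^{p/(2s+p)}$. We first construct a linear space $\mathcal V$ of functions of $(\mathbf x,y)$ such that

$$\dim\mathcal V\lesssim L^{4p+3}D,\qquad\Pi\{f\in\mathcal E_L,\ \|\pi\|\le\rho,\ d(f^\tau,\mathcal V)>L^3\epsilon\}\le2e^{-LD_n}.\tag{C.1}$$

All constants are uniform in $\rho$. Since $q$ is bounded above and below, we may use Lebesgue measure on $\mathcal X$ in Steps 1-3.

*Step 1: removing exceptional atoms.* Let $k=3+\lceil2/\kappa\rceil$ and $\varsigma_h^2=\sigma_h^2+\tau^2$. Split $\mu_h=\mu_h^-+\mu_h^+$ at $\Lambda=1/\delta$. Let $I$ be the set of $h$ for which $\varsigma_h\ge1/L$ and all derivatives of $\mu_h^-$ of order $k$ are bounded by $n\delta^{-k}$ on $\mathcal X$.

A derivative of $\mu^-_h$ of order $j$ has variance $O(\delta^{-2j})$. The inequality $\|g\|_\infty\le\sum_{e\in\{0,1\}^p}\int_{\mathcal X}|\partial^eg|$ shows that the expected supremum of a derivative of order $k$ is $O(D\delta^{-k})=o(n\delta^{-k})$. Gaussian concentration, together with P4 if $\tau=0$, gives $P(h\notin I)\le e^{-cn^2}$. The weights are independent of $I$. By Markov's inequality, $\sum_{h\notin I}\pi_h\le1/n$ outside an event of probability $ne^{-cn^2}$.

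*Step 2: averaging the high frequencies.* Condition on $(\pi,\sigma,\mu^-)$ with $\|\pi\|\le\rho$. Let $f_I=\sum_{h\in I}\pi_h\phi_{\varsigma_h}(y-\mu_h)$. By stationarity, its conditional expectation is

$$\bar f=\sum_{h\in I}\pi_h\phi_{\bar\varsigma_h}\{y-\mu_h^-(\mathbf x)\},\qquad\bar\varsigma_h^2=\varsigma_h^2+\operatorname{Var}W^+(0).$$

Let $F=\|f_I-\bar f\|_{L_2(\mathcal X\times\mathbb R)}$. For $h\in I$, the map $u\mapsto\phi_{\varsigma_h}(\cdot-u)$ is Lipschitz into $L_2(\mathbb R)$ with constant $O(L^{3/2})$. By independence and G4,

$$EF^2\lesssim L^3\rho^2\delta^{2s}=L^3\epsilon^2.$$

Shifting each $\mu_h^+$ by $g_h$ changes $F$ by at most a multiple of $L^{3/2}\rho(\sum_h\|g_h\|_{L_2}^2)^{1/2}$. By the operator bound in G4, $F$ is Lipschitz for the Cameron-Martin norm of $(\mu_h^+)_h$, with constant of order $L^{3/2}\rho\delta^{s+p/2}=L^{3/2}\epsilon D^{-1/2}$. Gaussian concentration gives $F\lesssim L^2\epsilon$ outside an event of probability $e^{-LD}$.

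Outside the two exceptional events, the Cauchy-Schwarz inequality gives the first of the bounds

$$\iint_{|y|\le L}|f^\tau-\bar f|\lesssim L^{5/2}\epsilon,\qquad\iint_{|y|>L}(f^\tau+\bar f)\lesssim L^{5/2}\epsilon.\tag{C.2}$$

The second follows from the first when $f\in\mathcal E_L$, because $f^\tau$ then has mass $O(\epsilon_n)$ on $|y|>L$ and $\bar f$ has total mass at most one.

*Step 3: piecewise polynomial approximation.* Partition $\mathcal X$ into equal cubes $Q$ with side of order $\delta/L$. Call a pair $(h,Q)$ with $h\in I$ *outlying* if $|\mu_h^-|>L$ on more than half of $Q$. Such a pair contributes at least $\pi_h|Q|/4$ to the mass of $\bar f$ on $|y|>L$. By (C.2), deleting all outlying pairs changes $\bar f$ by $O(L^{5/2}\epsilon)$ in $L_1$.

For any other pair, let $P$ be the Taylor polynomial of $\mu_h^-$ of degree $k-1$ at the center of $Q$. Then $|\mu_h^--P|\lesssim nL^{-k}$ on $Q$, so $|P|\le L+1$ on half of $Q$. The multivariate Remez inequality (Brudnyi and Ganzburg, 1973) bounds the supremum of a polynomial over a cube by a constant, depending only on degree and dimension, times its supremum over any subset of half the volume. Thus $|P|\lesssim L$ on $Q$. The same holds for its derivatives once $Q$ is rescaled to the unit cube.

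Divide each side of $Q$ into $\lceil L^3\rceil$ equal parts, and divide $[-L,L]$ into equal intervals with length of order $L^{-2}$. Rescale any resulting box to the unit cube. Since $\bar\varsigma_h\ge1/L$, every derivative of $(y-P)/\bar\varsigma_h$ of order $j\ge1$ is then $O(L^{-j})$. Hence $\phi_{\bar\varsigma_h}(y-P)$ is within $O(L^{1-k})$ of a polynomial of degree less than $k$ on the box. Replacing $P$ by $\mu_h^-$ adds an error $O(nL^{2-k})$. After summing with weights $\pi_h$ and integrating, these errors total $O(nL^{3-k})=O(1/n)$.

Let $\mathcal V$ consist of the functions that are polynomials of degree less than $k$ on each box and vanish for $|y|>L$. There are $O(L^{4p+3}D)$ boxes, and (C.1) follows.

*Step 4: tests.* By the volume bound in $\mathcal V$, the set $\{f:d(f^\tau,\mathcal V)\le L^3\epsilon\}$ can be covered by $\exp\{O(L^{4p+3}D\log n)\}$ sets of $d_\tau$-diameter at most $4L^3\epsilon$. Put $r=L^{2p+4}\epsilon$. For each covering set containing some $f_1$ with $d_\tau(f_1,f_0)>r$, define

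$$g(\mathbf x,y)=E\operatorname{sign}\{(f_1^\tau-f_0^\tau)(y+\tau Z\mid\mathbf x)\}.$$

Then $|g|\le1$, and $E_fg-E_0g\ge r-4L^3\epsilon\ge r/2$ for all $f$ in that set. Reject if the sample mean of $g$ exceeds $E_0g+r/4$. By Hoeffding's inequality, both errors are at most

$$\exp(-nr^2/32)=\exp(-L^{4p+8}D/32).$$

Take the maximum of these tests over the covering sets and over the $O(\log n)$ values $\rho=\min(2^j\rho_n,1)$. Its size tends to zero. By (C.1) and Corollary 6.2, outside a negligible event we have $d_\tau(f,f_0)\le L^{2p+4}\epsilon(\rho)$ for every such $\rho\ge\|\pi\|$. The lemma follows because $\epsilon(2\rho)\le2\epsilon(\rho)$. $\square$

## Appendix D: Proof of Lemma 6.4

The characteristic function of $f^\tau(\cdot\mid\mathbf x)$ at $1/L$ is

$$\chi(\mathbf x)=\sum_hw_he^{i\mu_h(\mathbf x)/L},\qquad w_h=\pi_he^{-(\sigma_h^2+\tau^2)/(2L^2)}.$$

If $\chi_0$ is the corresponding function for $f_0$, then $d_\tau(f,f_0)\gtrsim\int|\chi-\chi_0|\,d\mathbf x$.

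A component with $\sigma_h>L$ puts more than half of its mass on $|y|>L/2$. On $\mathcal E_L$, such components have total weight at most $2\epsilon_n$. On the event in the lemma we therefore have

$$\|w\|\ge e^{-1}(\rho-2\epsilon_n)\ge\rho/(2e).$$

Condition on $(\pi,\sigma)$ satisfying this inequality.

For an integer $N$, decompose each $\mu_h$ as in G5, with coefficients $Z_{hj}$, and condition also on all the $W_h'$. Put $v=c_0N^{-s}/L$, and let $Q_j=(j+[1/4,3/4]^p)/N$. For $\mathbf x\in Q_j$,

$$\chi(\mathbf x)-\chi_0(\mathbf x)=A+S,\qquad S=\sum_hw_he^{iW'_h(\mathbf x)/L}\big(e^{ivZ_{hj}}-e^{-v^2/2}\big),$$

where $A$ is nonrandom under the conditioning. The terms of $S$ are independent and centered, so

$$E|S|^2=(1-e^{-v^2})\|w\|^2\gtrsim v^2\|w\|^2,\qquad E|S|^4\lesssim v^4\|w\|^4.$$

Consequently $E|A+S|^2=|A|^2+E|S|^2$ and $E|A+S|^4\lesssim(E|A+S|^2)^2$, whatever the value of $A$. The Paley-Zygmund inequality gives an absolute constant $c_1>0$ with $P(|A+S|\ge c_1v\|w\|)\ge c_1$.

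Let $Y_j\in[0,1]$ be the fraction of $Q_j$ on which $|\chi-\chi_0|\ge c_1v\|w\|$. The $N^p$ variables $Y_j$ are conditionally independent, and $EY_j\ge c_1$. By Hoeffding's inequality, their average exceeds $c_1/2$ outside an event of probability $\exp(-c_1^2N^p/2)$. When it does,

$$d_\tau(f,f_0)>c_2\,\rho N^{-s}/L$$

for a constant $c_2>0$. Choose the largest $N$ for which the right side is at least $r$. Since $\rho/(Lr)\ge L\to\infty$, this $N$ is of order $\{\rho/(Lr)\}^{1/s}$, and the lemma follows. $\square$

## References

- ASCOLANI, F. (2026). Posterior concentration and adaptation of the mixing measure in Dirichlet process mixtures. arXiv:2606.29109.
- BARRIENTOS, A., JARA, A. and QUINTANA, F. (2012). On the support of MacEachern's dependent Dirichlet processes and extensions. *Bayesian Analysis* **7** 277–310.
- BRUDNYI, YU. and GANZBURG, M. (1973). On an extremal problem for polynomials in $n$ variables. *Mathematics of the USSR-Izvestiya* **7** 345–356.
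- CAI, D., CAMPBELL, T. and BRODERICK, T. (2021). Finite mixture models do not reliably learn the number of components. In *Proceedings of the 38th International Conference on Machine Learning*.
- CASTILLO, I. (2008). Lower bounds for posterior rates with Gaussian process priors. *Electronic Journal of Statistics* **2** 1281–1299.
- CHANDRA, N., CANALE, A. and DUNSON, D. (2023). Escaping the curse of dimensionality in Bayesian model-based clustering. *Journal of Machine Learning Research* **24**.
- GELFAND, A., KOTTAS, A. and MACEACHERN, S. (2005). Bayesian nonparametric spatial modeling with Dirichlet process mixing. *Journal of the American Statistical Association* **100** 1021–1035.
- GHOSAL, S. and VAN DER VAART, A. (2001). Entropies and rates of convergence for maximum likelihood and Bayes estimation for mixtures of normal densities. *The Annals of Statistics* **29** 1233–1263.
- ITURRIAGA, A., SING LONG, C. and JARA, A. (2024). On dependent Dirichlet processes for general Polish spaces. *Electronic Journal of Statistics* **18** 2064–2134.
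- KUELBS, J. and LI, W. (1993). Metric entropy and the small ball problem for Gaussian measures. *Journal of Functional Analysis* **116** 133–157.
- LEDOUX, M. and TALAGRAND, M. (1991). *Probability in Banach Spaces*. Springer.
- MACEACHERN, S. (1999). Dependent nonparametric processes. In *Proceedings of the Section on Bayesian Statistical Science* 50–55.
- MILLER, J. and HARRISON, M. (2013). A simple example of Dirichlet process mixture inconsistency for the number of components. In *Advances in Neural Information Processing Systems* **26**.
- NORETS, A. and PATI, D. (2017). Adaptive Bayesian estimation of conditional densities. *Econometric Theory* **33** 980–1012.
- PATI, D., DUNSON, D. and TOKDAR, S. (2013). Posterior consistency in conditional distribution estimation. *Journal of Multivariate Analysis* **116** 456–472. Condition F2 and the sup-$L_1$ statements refer to the preprint of the same title.
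- ROUSSEAU, J. and MENGERSEN, K. (2011). Asymptotic behaviour of the posterior distribution in overfitted mixture models. *Journal of the Royal Statistical Society, Series B* **73** 689–710.
- ROUSSEAU, J. and SZABÓ, B. (2017). Asymptotic behaviour of the empirical Bayes posteriors associated to maximum marginal likelihood estimator. *The Annals of Statistics* **45** 833–865.
- STONE, C. (1982). Optimal global rates of convergence for nonparametric regression. *The Annals of Statistics* **10** 1040–1053.
- SZABÓ, B., VAN DER VAART, A. and VAN ZANTEN, J. (2013). Empirical Bayes scaling of Gaussian priors in the white noise model. *Electronic Journal of Statistics* **7** 991–1018.
- VAN DER VAART, A. and VAN ZANTEN, J. (2011). Information rates of nonparametric Gaussian process methods. *Journal of Machine Learning Research* **12** 2095–2119.
- WADE, S. and INÁCIO, V. (2025). Bayesian dependent mixture models: A predictive comparison and survey. *Statistical Science* **40**. arXiv:2307.16298.
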